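# A Container Method for Spread Quantum SAT: Compression and Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Lin, Ma and Zhang showed that the solutions of a spread CNF formula, called a $(\lambda,p)_k$-structure, are covered by few subcubes that almost satisfy it. We ask whether this survives when clauses and solutions may be entangled, and show that it does. For fixed $k,\lambda,\varepsilon$ and small enough $p$, every satisfying state of a quantum $(\lambda,p)_k$-structure on $n$ qubits is exponentially close to the span of $2^{\varepsilon n}$ almost satisfying product subspaces.

Bounded-width quantum SAT instances that contain such a structure and have an inverse-polynomial promise gap reduce, in randomized polynomial time, to the local Hamiltonian problem on $(1-2/\lambda+\varepsilon)n$ qubits. For $\lambda>2$, the resulting exponent cannot be lowered without speeding up quantum SAT in general.

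The method also applies to frustrated Hamiltonians. Take a 2-local Hamiltonian on a graph of large maximum degree $d$, with terms of norm at most $1/d$, and add independent uniform fields of strength between $d^{-c}$ and $1$, where $c>0$ is an absolute constant. With high probability, its ground energy can be computed classically to within $e^{-n/\sqrt d}$ in time $2^{O(n/d^{c})}$. No spectral gap is assumed.

## 1 Introduction

An instance of quantum SAT [9] is a list of clauses on $n$ qubits. A clause $K$ is a unit vector $\phi_K$ on a few of the qubits. We write $v\in K$ for these qubits, $|K|$ for their number, and $\Pi_K=|\phi_K\rangle\langle\phi_K|$. A state $\psi$ *satisfies* the formula if $\Pi_K\psi=0$ for every $K$. The task is to decide whether such a state exists, under the promise that otherwise $\sum_K\Pi_K\succeq 1/\mathrm{poly}(n)$. A Boolean clause is the special case in which $\phi_K$ is the basis vector that falsifies it.

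The *local Hamiltonian problem* is more general. One is given a sum $H$ of local terms of polynomial norm, and thresholds with $b-a\ge1/\mathrm{poly}(n)$. One must decide whether the ground energy $E_0(H)$ is at most $a$ or at least $b$. Throughout, all instances have polynomially many terms, each on a bounded number of qubits, and $O^*$ hides polynomial factors.

Both problems can be solved in time $O^*(2^n)$ by the power method, and in time $O^*(2^{n/2})$ on a quantum computer [21]. For Boolean formulas of bounded width, subexponential algorithms were announced in October 2026 (see [20]). Subexponential algorithms for equilibrium properties of local Hamiltonians followed [13], but that work leaves open the computation of ground energies to high precision without a gap. It therefore still matters which quantum instances admit exponential savings.

### 1.1 The Container Method and Quantum SAT

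The container method [5, 11, 23] covers the independent sets of a well-distributed hypergraph by few sets that span few edges. Zamir [25] used it to accelerate $k$-SAT. Han, Lin, Ma and Zhang [16] introduced $(\lambda,p)_k$-structures and covered their solutions by $2^{\varepsilon n}$ subcubes, each with at most $(1-1/\lambda)n$ free variables. They deduced that a SAT formula containing such a structure is no harder than $2^{\varepsilon n}$ formulas on $(1-1/\lambda)n$ variables.

These arguments repeatedly ask whether a given set of literals is true in the solution. An entangled state gives no answer to such a question, and quantum clauses have no common eigenbasis in which to ask it. This leads to our question.

> *Do the satisfying states of a spread quantum formula have containers, and can containers reduce the number of qubits?*

Three lines of earlier work come closest.

- Brandão and Harrow [8] showed that product states approximate the ground energy of high-degree Hamiltonians; see also Bergamaschi [7]. The error is a small fraction of the total interaction strength, so it does not decide satisfiability. The speedups of [10, 15] also concern this coarser precision.
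- Renner's exponential de Finetti theorem [22] gives exponentially accurate descriptions by almost-product states. It requires permutation symmetry.
- Hasegawa, Kamminga, Le Gall and Tamaki [17] obtain exponential speedups for degree-balanced quantum SAT by restricting to the kernels of terms with disjoint supports. For clauses of size $k$, a restriction of this kind leaves dimension at least $(1-2^{-k})^{n/k}2^n$. It saves at most $O(2^{-k}/k)$ in the exponent, but needs no codegree condition.

### 1.2 A Container Theorem for Quantum Formulas

For a quantum formula $\Phi$ and $0<p\le1$, put $w_p=\sum_Kp^{|K|}$, $\bar w_p=w_p/(2n)$, and
$$\Delta_{i,p}=\max_{|L|=i}\Big\|\sum_{K\supseteq L}p^{|K|}\operatorname{tr}_{K\setminus L}\Pi_K\Big\|,$$
where $L$ ranges over sets of qubits and $\|\cdot\|$ is the operator norm.

**Definition 1.1.** $\Phi$ is a *quantum $(\lambda,p)_k$-structure* if its clauses have size at most $k$ and
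$$\bar w_p\ge p,\qquad \Delta_{1,p}\le\lambda\bar w_p,\qquad \Delta_{2,p}\le\lambda\bar w_p\,p^k.$$
A formula *contains* such a structure if some subset of its clauses forms one on the same $n$ qubits.

For Boolean clauses the matrices above are diagonal, and their entries are the weighted codegrees of sets of literals. Definition 1.1 then agrees with the definition in [16].

A *container* is a product subspace $C=C_1\otimes\dots\otimes C_n$ with $0\ne C_v\subseteq\mathbb C^2$. The qubit $v$ is *free* if $C_v=\mathbb C^2$ and *frozen* otherwise. If $P_v$ is the projector onto $C_v$, the weight of $\Phi$ inside $C$ is
$$w_p(\Phi[C])=\sum_Kp^{|K|}\Big\|\Big(\bigotimes_{v\in K}P_v\Big)\phi_K\Big\|^2 .$$

**Theorem 1.2.** *For all $k,\lambda\ge2$ and $0<\delta<1$ there are $p',c>0$ such that the following holds for $p<p'$ and large $n$. Given a quantum $(\lambda,p)_k$-structure $\Phi$ on $n$ qubits, a deterministic algorithm finds in time $O^*(2^{\delta n})$ a family $\mathcal C$ of containers with these properties.*

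1. *Every satisfying unit vector is within distance $e^{-cn}$ of $\sum_{C\in\mathcal C}C$.*
2. *$|\mathcal C|\le2^{\delta n}$.*
3. *$w_p(\Phi[C])\le\delta w_p$ for every $C\in\mathcal C$.*
4. *Every $C\in\mathcal C$ has at most $(1-2/\lambda+\delta)n$ free qubits.*

The free qubits may be entangled arbitrarily. All remaining entanglement comes, up to the stated error, from superposing few containers.

### 1.3 Explicit Speedups by Compression

Unlike subcubes, our containers cannot be searched one at a time, since a solution may exist only as a superposition of several. We instead pack the relevant space into a single smaller instance.

**Theorem 1.3.** *For all $k,\lambda\ge2$ and $\varepsilon>0$ there is $p'>0$ such that the following holds. Quantum SAT instances containing a $(\lambda,p)_k$-structure with $p<p'$ reduce, in randomized polynomial time, to the local Hamiltonian problem on at most $(1-2/\lambda+\varepsilon)n+O(1)$ qubits. The structure need not be given.*

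*In particular, they can be decided with bounded error in classical time $O^*(2^{(1-2/\lambda+\varepsilon)n})$ and in quantum time $O^*(2^{(1-2/\lambda+\varepsilon)n/2})$.*

The clauses outside the structure may have any constant width. The output has constant locality, which depends on the width and on the polynomials bounding the input.

For example, let all clauses have size $k$, let every qubit lie in exactly $d$ clauses, and let two clauses share at most one qubit. For large constant $d$, the theorem applies with $\lambda=2k$, whatever the vectors $\phi_K$ are. The saving in the exponent is $1/k-\varepsilon$, compared with $O(2^{-k}/k)$ from disjoint clauses. If the one-qubit marginals of the clauses are maximally mixed, then $\lambda=k$ and the saving doubles.

For Boolean formulas, the factor $1-2/\lambda$ can already be extracted from the proof in [16] by taking its parameter $\delta$ small. The next statement shows that it is the right factor.

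**Proposition 1.4.** *Fix $k\ge2$, $\lambda>2$ and $0<p\le1$. Every quantum SAT instance on sufficiently many qubits $N$ can be padded, in polynomial time, to an equivalent instance on $n=\lceil N/(1-2/\lambda)\rceil$ qubits that contains a $(\lambda,p)_k$-structure.*

*Hence a classical $O^*(2^{(1-2/\lambda-\varepsilon)n})$ algorithm for such instances of some width $k_0\ge2$ would solve all instances of width $k_0$ in time $O^*(2^{(1-\varepsilon)N})$.*

### 1.4 Spread Hamiltonians and Random Fields

The method does not need the clauses to be simultaneously satisfiable. Call a $k$-local Hamiltonian $H=\sum_KH_K$ *$\gamma$-spread* if, for all qubits $u\ne v$,
$$\sum_{K\ni v}\|H_K\|\le1,\qquad\sum_{K\ni u,v}\|H_K\|\le\gamma .$$
Its *mean-field free entropy* is
$$\Psi_H(\beta)=\max_y\big(\operatorname{ent}(y)-\beta\operatorname{tr}(Hy)\big),$$
where $y$ ranges over mixed product states and $\operatorname{ent}$ is the von Neumann entropy in nats. The Gibbs variational principle gives $\Psi_H(\beta)\le\ln\operatorname{tr}e^{-\beta H}$. Let $\mathcal E_{\le E}$ be the span of the eigenvectors of $H$ with eigenvalue at most $E$.

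**Theorem 1.5.** *For each $k\ge2$ there is $\gamma_0>0$ such that the following holds with $c=1/(9k)$. Let $1/n\le\gamma\le\gamma_0$, and let $H$ be $k$-local and $\gamma$-spread. Given $1\le\beta\le\gamma^{-c}$ and $L\ge0$, a deterministic algorithm lists at most $e^L$ product vectors in time $O^*(e^L)$. Whenever*
$$L\ge\beta E+\Psi_H(\beta)+\gamma^cn,$$
*every unit vector of $\mathcal E_{\le E}$ is within $e^{-\sqrt\gamma\,n}$ of their span.*

Taking $E=E_0(H)$ and $\beta=\gamma^{-c}$ shows that $2e^{\gamma^cn}\dim\mathcal E_{\le E_0+\gamma^cn}$ product vectors suffice for the ground space. So a ground state is essentially a superposition of as few product states as there are low-lying eigenvalues. This fails without small codegrees, as $n/2$ disjoint singlets show.

By Proposition 1.4, a spread instance can hide an arbitrary instance on a constant fraction of its qubits. Weak disorder removes this obstruction. Below, $Z_v$ is the Pauli $Z$ matrix on qubit $v$.

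**Theorem 1.6.** *For each $k\ge2$ there is $\gamma_0>0$ such that the following holds. Let $1/n\le\gamma\le\gamma_0$ and $\varepsilon=\gamma^{1/(81k)}$, and let $H$ be $k$-local and $\gamma$-spread. Let $b_1,\dots,b_n$ be independent and uniform on $[-\mu,\mu]$, where $\varepsilon\le\mu\le1$.*

*A deterministic classical algorithm, running in time $2^{O(\varepsilon n)}$, outputs an upper bound on the ground energy of $H+\sum_vb_vZ_v$. With probability at least $1-e^{-\varepsilon n}$ over $b$, its error is at most $e^{-\sqrt\gamma\,n}$.*

A 2-local Hamiltonian on a simple graph of maximum degree $d$, with terms of norm at most $1/d$, is $(1/d)$-spread. When $d=n^{\Omega(1)}$, the running time is $2^{n^{1-\Omega(1)}}$ and the error is $2^{-n^{\Omega(1)}}$.

### 1.5 Outline of the paper

Our fingerprint is the outcome of measuring a small random set of qubits. From it we compute a product state that predicts the unmeasured qubits as well as the mean-field free entropy allows (Theorem 3.1). This guarantee holds only in expectation, but it holds for every state. A polynomial filter then turns it into containment with exponentially small error.

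Several ingredients are borrowed. Sampling few variables goes back to [3], and measuring few qubits to [8]. Our estimators are classical shadows [18]. The prediction rule is matrix multiplicative weights [2], used in the manner of [24]. The filter is an approximate ground space projector [1], and the encoding is related to universal quantum compression [19]. Nets of gradients play a similar role for classical Gibbs measures [4].

Section 2 collects notation and tools. Section 3 derives all the results above from Theorem 3.1, which is proved in Section 4. Section 5 lists open problems.

## 2 Preliminaries

Unless stated otherwise, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k$. We write $h$ for the binary entropy in nats. Inputs have polynomially many bits, and algorithms work to $\mathrm{poly}(n)$ bits of precision. The linear combinations we use have coefficients at most $2^{O(n)}$, so we ignore rounding.

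### 2.1 Hamiltonians and Product States

For a tuple $x=(x_v)$ of Hermitian $2\times2$ matrices, define
$$f_H(x)=\sum_K\operatorname{tr}\Big(H_K\bigotimes_{v\in K}x_v\Big),\qquad \nabla_vf_H(x)=\sum_{K\ni v}\operatorname{tr}_{K\setminus v}\Big(H_K\bigotimes_{u\in K\setminus v}x_u\Big).$$
If $x$ is a product state, then $f_H(x)$ is its energy. A spread Hamiltonian satisfies $\sum_K\|H_K\|\le n$.

To a quantum $(\lambda,p)_k$-structure we associate
$$H_\Phi=\sum_Kw_K\Pi_K,\qquad w_K=\frac{n\,p^{|K|}}{\lambda w_p}.$$
Its total weight is $n/\lambda$. Definition 1.1 gives
$$D_v:=\sum_{K\ni v}w_K\operatorname{tr}_{K\setminus v}\Pi_K\preceq\tfrac12I,\qquad\sum_{K\ni u,v}w_K\le2p^k.\tag{1}$$
Taking the trace of $D_v$ shows that $H_\Phi$ is $2p^k$-spread.

**Lemma 2.1.** *Let $H=\sum_Kw_K\Pi_K$ be $k$-local, with nonnegative weights of total $W$, and suppose that $D_v\preceq I/2$ for all $v$.*

1. *A container with projectors $P=(P_v)$ freezes at least $2W-2f_H(P)$ qubits.*
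2. *If $0<\kappa<1/2$ and $\beta\ge2\kappa^{-k}$, then $\Psi_H(\beta)\le(n-2W)\ln2+h(\kappa)n$.*

*Proof.* We have $I-\bigotimes_{v\in K}P_v\preceq\sum_{v\in K}(I-P_v)$. Hence $W-f_H(P)\le\sum_v\operatorname{tr}(D_v(I-P_v))$. A frozen qubit contributes at most $1/2$ to this sum and a free qubit contributes $0$. This proves (1).

For (2), take a product state $y$, and let $P_v$ project onto the eigenvalues of $y_v$ that are at least $\kappa$. Then $P_v\preceq y_v/\kappa$, so $f_H(P)\le\kappa^{-k}f_H(y)$. Frozen qubits have entropy at most $h(\kappa)$. By part (1),
$$\operatorname{ent}(y)\le\big(n-2W+2\kappa^{-k}f_H(y)\big)\ln2+h(\kappa)n.\qquad\square$$

### 2.2 The Fingerprint Measurement

Let $\Sigma$ be the set of six Pauli eigenstates. The operators $\frac13|s\rangle\langle s|$, for $s\in\Sigma$, form a measurement. The *shadow* of the outcome $s$ is $\hat s=3|s\rangle\langle s|-I$, which has trace $1$ and trace norm $3$. Every $2\times2$ matrix $A$ satisfies $\sum_s\frac13\langle s|A|s\rangle\,\hat s=A$.

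Measuring all qubits of a state $\rho$ therefore gives a random tuple $x$ of shadows with $\mathbb E\bigotimes_vx_v=\rho$. In particular,
$$\mathbb Ef_H(x)=\operatorname{tr}(\rho H),\qquad\|H\|\le\max_x|f_H(x)|,\tag{2}$$
where the maximum is over the $6^n$ tuples of shadows.

Fix $0<\xi\le1/2$, and put $T=\lceil\xi^{-4}\rceil$ and $q=\xi^8$. Choose independent sets $S_1,\dots,S_T$ of qubits, each containing every qubit independently with probability $q$. Measure each qubit of $S=\bigcup_iS_i$ once. The *fingerprint* $F$ records the sets and the outcomes. We write $\rho^F$ for the state after the measurement and $\rho_v^F$ for its marginals.

Equivalently, each qubit receives a label $F_v$. The label is either $\bot$ or a pair $(R,s)$ with $\emptyset\ne R\subseteq[T]$ and $s\in\Sigma$. With $\pi(R)=q^{|R|}(1-q)^{T-|R|}$, the Kraus operators are
$$M_\bot=\sqrt{\pi(\emptyset)}\,I,\qquad M_{(R,s)}=\sqrt{\pi(R)/3}\;|s\rangle\langle s|.$$
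They define isometries $V_v=\sum_a|a\rangle\otimes M_a$ and $V=\bigotimes_vV_v$. We call a qubit together with its label register a *site*.

Let $\nu$ be the product distribution on fingerprints with $\nu(\bot)=\pi(\emptyset)$ and $\nu(R,s)=\pi(R)/6$. Then $|S|\le-\ln\nu(F)$. For every $\rho$,
$$\mathbb E[-\ln\nu(F)]\le nT\big(h(q)+q\ln6\big)=O(\xi n).\tag{3}$$
At most $e^L$ fingerprints have $-\ln\nu(F)\le L$. They can be listed with polynomial delay by depth-first search, since the most likely completion of a partial fingerprint is known.

### 2.3 Two Tools

The first tool converts overlap with all low-energy states into containment.

**Lemma 2.2.** *Let $\|H\|\le2n$, $\zeta>0$ and $0<\alpha\le1$. Let $B$ be a linear map with $\|B\|\le1$ and $\|B^\dagger\phi\|\ge\alpha\|\phi\|$ for all $\phi\in\mathcal E_{\le E+\zeta n}$. For every integer $t\ge1$ there is a polynomial $r$ of degree at most $t$, mapping $[-2n,2n]$ into $[0,1]$, with the following property. For each unit vector $\psi\in\mathcal E_{\le E}$ there is $w$ with $\|w\|\le1/\alpha$ and*
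$$\|\psi-r(H)Bw\|\le2\alpha^{-1}e^{-\zeta^2t/32}.$$

*Proof.* Let $P$ project onto $\mathcal E_{\le E+\zeta n}$. By hypothesis, $PB$ maps onto this space and has a right inverse of norm at most $1/\alpha$. So we can write $Bw=\psi+w'$ with $Pw'=0$ and $\|w\|,\|w'\|\le1/\alpha$. Put
$$r(u)=\Pr\Big[\operatorname{Bin}\Big(t,\frac{u+2n}{4n}\Big)\le t\,\frac{E+\zeta n/2+2n}{4n}\Big].$$
By Hoeffding's inequality, $r$ is within $e^{-\zeta^2t/32}$ of $1$ for $u\le E$, and within the same distance of $0$ for $u\ge E+\zeta n$. Apply $r(H)$ to $\psi+w'$. $\square$

The second tool combines two known results.

**Lemma 2.3** ([12, 14])**.** *Suppose a promise problem has efficiently constructible quantum verifier circuits of size $\mathrm{poly}(n)$ on $N$ qubits, counting witness and workspace. Suppose their completeness and soundness thresholds are known and differ by $1/\mathrm{poly}(n)$. Then the problem reduces in polynomial time to the local Hamiltonian problem, of some constant locality, on $N+O(\sqrt n)$ qubits.*

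Indeed, by [14] the error can be made exponentially small with $O(\log n)$ extra qubits and polynomially many gates. By [12, Theorem 1.1], for any fixed $d$, a verifier with $G$ gates on $N'$ qubits gives a $(d+1)$-local instance on $N'+O(G^{1/d})$ qubits.

## 3 From the Fingerprint Theorem to the Main Results

The following theorem is the source of all our containers. Distances between qubits are measured in the hypergraph formed by the supports of the terms.

**Theorem 3.1** (Fingerprint theorem)**.** *For each $k\ge2$ there is $c_0$ such that the following holds. Let $0<\xi\le1/2$ and $1\le\beta\le1/\xi$, and let $H$ be $k$-local and $\xi^{8k}$-spread. There is an algorithm, running in time $\mathrm{poly}(n,1/\xi)$, that maps each fingerprint $F$ to full-rank product states $y_0,\dots,y_T$. For a state $\rho$, put*
$$\Lambda_i(\rho)=\mathbb E_F\sum_{v\notin S}-\operatorname{tr}\big(\rho^F_v\ln y_{i,v}\big).$$

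1. *Every $\rho$ satisfies $\Lambda_T(\rho)\le\beta\operatorname{tr}(\rho H)+\Psi_H(\beta)+c_0\xi n$.*
2. *If all terms are positive semidefinite and $\beta\operatorname{tr}(\rho H)\le n$, then some $i<T$ satisfies $\Lambda_i(\rho)\le c_0n$ and $\mathbb E_Ff_H(y_i)\le c_0n/\beta$.*
3. *The matrix $y_{i,v}$ depends only on the labels within distance $i$ of $v$.*

We take $c_0$ large enough that (3) is at most $c_0\xi n$.

Part (1) has a useful operator form. Put $\tilde y_v(F)=y_{T,v}$ for $v\notin S$ and $\tilde y_v(F)=I/2$ for $v\in S$, and define
$$\mathcal L=-\ln\Big(\sum_F\nu(F)\,|F\rangle\langle F|\otimes\bigotimes_v\tilde y_v(F)\Big).$$
Then $\mathcal L\succeq0$ and $\operatorname{tr}e^{-\mathcal L}=1$. Since part (1) and the bound (3) hold for every state,
$$V^\dagger\mathcal LV\preceq\beta H+\big(\Psi_H(\beta)+O(\xi n)\big)I.\tag{4}$$
One may read $\mathcal L$ as the length of a code that describes low-energy states briefly.

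### 3.1 Containers for Quantum Formulas

*Proof of Theorem 1.2.* Let $H=H_\Phi$ and $f=f_H$. Choose constants in the following order.

- Choose $\kappa<1/2$ so that $\theta=4c_0/\ln(1/\kappa)$ satisfies $2\theta\le\delta/(3\lambda)$ and $h(2\theta)\le\delta/4$.
- Choose $\beta\ge2$ so that $4c_0\kappa^{-k}/\beta\le\delta/(3\lambda)$.
- Choose $\xi\le1/\beta$ so that $4c_0\xi\le\delta/(3\lambda)$.
- Choose $p'$ so that $2(p')^k\le\xi^{8k}$.

Call a pair $(F,i)$ with $i<T$ *good* if $-\ln\nu(F)\le4c_0\xi n$ and $f(y_i)\le4c_0n/\beta$. For any pair $(F,i)$ and $v\notin S$, let $P_v$ project onto the eigenvalues of $y_{i,v}$ that are at least $\kappa$. For $v\in S$ let $P_v=I$.

Given a set $Y$ of qubits, let $C(F,i,Y)$ be the container with factor $\mathbb C^2$ on $Y$ and factor $\operatorname{im}P_v$ elsewhere. The family $\mathcal C$ consists of all $C(F,i,Y)$ with $(F,i)$ good and $|Y|\le2\theta n$.

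*Size.* The family has at most $T\exp(4c_0\xi n+h(2\theta)n)\le2^{\delta n}$ members and can be listed within the stated time.

*Weight.* Let $P^C$ be the tuple of projectors of $C=C(F,i,Y)$. The clauses meeting $S\cup Y$ contribute at most $|S\cup Y|$ to $f(P^C)$. The others contribute at most $\kappa^{-k}f(y_i)$, because $P_v\preceq y_{i,v}/\kappa$ outside $S$. Thus $f(P^C)\le\delta n/\lambda$, which is property (3). Property (4) follows from Lemma 2.1(1).

*Containment.* Let $\mathcal W$ be the sum of those $C(F,i,Y)\in\mathcal C$ with $|Y|\le\theta n$, and let $B$ project onto $\mathcal W$. Take a unit vector $\phi\in\mathcal E_{\le n/\beta}$ and the index $i$ that Theorem 3.1(2) provides for it.

Perform the fingerprint measurement on $\phi$, then measure $\{P_v,I-P_v\}$ on every qubit. Let $X$ be the set of qubits with the second outcome. For $v\notin S$ we have $I-P_v\preceq-\ln y_{i,v}/\ln(1/\kappa)$, so $\mathbb E|X|\le\theta n/4$. By three applications of Markov's inequality, with probability at least $1/4$ the pair $(F,i)$ is good and $|X|\le\theta n$.

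Let $Q$ be the projector for this event on the space of sites, so that $\|QV\phi\|^2\ge1/4$. The Kraus operators are scalars outside $S$, and the qubits of $S$ are free. Hence $u=V^\dagger QV\phi$ lies in $\mathcal W$. Moreover $\langle\phi,u\rangle=\|QV\phi\|^2$ and $\|u\|\le\|QV\phi\|$. It follows that $\|B\phi\|\ge1/2$.

Apply Lemma 2.2 with $E=0$, $\zeta=1/\beta$ and $t=\lfloor\theta n/k\rfloor$. Every satisfying unit vector is within $4e^{-t/(32\beta^2)}$ of $r(H)\mathcal W$. A product of at most $t$ clause projectors acts on at most $\theta n$ qubits, which we may add to $Y$. So $r(H)\mathcal W\subseteq\sum_{C\in\mathcal C}C$, proving property (1). $\square$

### 3.2 Low-Energy Spaces and Random Fields

*Proof of Theorem 1.5.* We may assume $L\le n\ln2$, since otherwise the computational basis is a valid list. Put $\xi=\gamma^{1/(8k)}$ and $t=\lfloor\xi^2n\rfloor$. Then $\beta\le1/\xi$ and $\gamma^c=\xi^{8/9}$.

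The operator $\mathcal L$ has an eigenbasis of vectors $|F\rangle\otimes z$ with $z$ a product vector. At most $e^{L-\xi n}$ of them have eigenvalue at most $L-\xi n$. We enumerate these by depth-first search, first over $F$ and then over the factors of $z$. For each, we list the product vectors $\sigma V^\dagger(|F\rangle\otimes z)$, where $\sigma$ ranges over the Pauli strings of weight at most $kt$. For small $\gamma_0$ there are at most $e^{\xi n}$ such strings, so the list has the stated size.

Now let $E$ satisfy the hypothesis, with $\mathcal E_{\le E}\ne0$. By (4), every unit vector $\phi\in\mathcal E_{\le E+\xi^2n}$ satisfies
$$\langle V\phi,\mathcal LV\phi\rangle\le\beta E+\Psi_H(\beta)+O(\xi n)\le L-2\xi n.$$
Let $Q$ project onto the eigenvalues of $\mathcal L$ that are at most $L-\xi n$. Markov's inequality gives $\|QV\phi\|^2\ge\xi n/(L-\xi n)\ge\xi$.

Apply Lemma 2.2 with $B=V^\dagger Q$, $\alpha=\sqrt\xi$ and $\zeta=\xi^2$. The operator $r(H)$ is a combination of Pauli strings of weight at most $kt$, so $r(H)Bw$ lies in the span of the list. The error is at most $2\xi^{-1/2}e^{-\xi^4t/32}$. This is below $e^{-\sqrt\gamma\,n}$ for small $\gamma_0$, because $\xi^6\ge\gamma^{3/8}$ and $n\ge1/\gamma$. $\square$

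For Theorem 1.6 we show that random fields leave almost no entropy near the ground energy. Write $H_b=H+\sum_vb_vZ_v$.

**Lemma 3.2.** *In the setting of Theorem 1.6, put $\beta=\varepsilon^{-8}$. With probability at least $1-e^{-\varepsilon n}$,*
$$\beta E_0(H_b)+\Psi_{H_b}(\beta)\le4\varepsilon n.$$

*Proof.* Let $g_v(x)=\frac12\operatorname{tr}(Z\,\nabla_vf_H(x))$. At a product state $y$, the derivative of $f_{H_b}$ along the $z$-coordinate of the $v$-th Bloch vector is $g_v(y)+b_v$.

*A net for the gradients.* Let $\mathcal N$ be the set of vectors $g(x')$, where $x'$ has at most $3\varepsilon^2n$ nonzero entries, each of the form $\varepsilon^{-2}\hat s$. Then $|\mathcal N|\le e^{\varepsilon n}$, and $\mathcal N$ does not depend on $b$.

Given $y$, choose the entries $x'_u$ independently. With probability $\varepsilon^2$ let $x'_u$ be $\varepsilon^{-2}$ times a shadow of $y_u$, and otherwise let it be zero. Then $\mathbb Ex'_u=y_u$, so $\mathbb Eg_v(x')=g_v(y)$. The contributions of two terms to $g_v(x')$ are independent unless the terms share a second qubit. Hence the variance is $O(\varepsilon^{-4k}\gamma)\le\varepsilon^7/3$.

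By Markov's inequality, some $g'\in\mathcal N$ has $\sum_v(g'_v-g_v(y))^2\le\varepsilon^7n$. In particular, $|g'_v-g_v(y)|\le\varepsilon^3$ for all but $\varepsilon n$ qubits.

*The fields rarely cancel.* For fixed $g'$, the events $|g'_v+b_v|\le2\varepsilon^3$ are independent, and each has probability at most $2\varepsilon^2$. The probability that at least $\varepsilon n$ of them occur is at most $(2e\varepsilon)^{\varepsilon n}\le e^{-2\varepsilon n}$. Take a union bound over $\mathcal N$. With probability at least $1-e^{-\varepsilon n}$, every product state $y$ satisfies $|g_v(y)+b_v|\ge\varepsilon^3$ for all but $2\varepsilon n$ qubits. Assume this event.

*Entropy costs energy.* Suppose $\operatorname{ent}(y)\ge4\varepsilon n$. Since $h(\varepsilon^2/2)\le\varepsilon$, at least $3\varepsilon n$ of the Bloch vectors have length at most $1-\varepsilon^2$. A set $A$ of at least $\varepsilon n$ of these qubits also has $|g_v(y)+b_v|\ge\varepsilon^3$.

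Move the $z$-coordinate of each qubit in $A$ by $\tau=\varepsilon^3/2^{k+1}$ against the derivative. The result is a product state. The first-order decrease in energy is at least $\tau\varepsilon^3|A|$, and the higher-order terms total at most $2^k\tau^2|A|$. Therefore
$$f_{H_b}(y)\ge E_0(H_b)+2^{-k-2}\varepsilon^7n.$$
For such $y$, the quantity $\operatorname{ent}(y)-\beta(f_{H_b}(y)-E_0(H_b))$ is negative. For every other $y$ it is at most $4\varepsilon n$. $\square$

*Proof of Theorem 1.6.* The Hamiltonian $H_b/2$ is $\gamma$-spread. Apply Theorem 1.5 to it with inverse temperature $2\varepsilon^{-8}\le\varepsilon^{-9}=\gamma^{-c}$ and $L=5\varepsilon n$. Add one basis vector to the list so that its span is nonzero.

Minimize the energy of $H_b$ over this span. Inner products and matrix elements between product vectors take polynomial time, so this is a generalized eigenvalue problem solvable in time $2^{O(\varepsilon n)}$. The minimum is always at least $E_0(H_b)$.

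On the event of Lemma 3.2, a ground state is within $e^{-\sqrt\gamma\,n}$ of the span. The minimum then exceeds $E_0(H_b)$ by $O(ne^{-2\sqrt\gamma\,n})$. This is less than $e^{-\sqrt\gamma\,n}$, since $\sqrt\gamma\,n\ge\sqrt n$. $\square$

### 3.3 Compression to Fewer Qubits

To obtain a polynomial-time reduction, we need each prediction to depend on boundedly many labels. A standard sparsification achieves this.

**Lemma 3.3.** *Let $H_1$ be $k$-local and $\gamma$-spread, with $\gamma$ small in terms of $k$. In randomized polynomial time one can construct a $k$-local $H_0$ such that $H_0/2$ is $\sqrt\gamma$-spread and each qubit lies in at most $2/\sqrt\gamma$ multi-qubit terms. With probability at least $2/3$, it satisfies $\|H_0-H_1\|=O(\gamma^{1/8}n)$.*

*Proof.* Keep all one-qubit terms. Every other term $H_K$ has norm at most $\gamma$. Keep it independently with probability $\|H_K\|/\sqrt\gamma$, and rescale it to norm $\sqrt\gamma$.

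For a fixed tuple $x$ of shadows, the change in $f(x)$ is a sum of independent centered variables of size $O(\sqrt\gamma)$ and total variance $O(\sqrt\gamma\,n)$. By Bernstein's inequality, it exceeds $\gamma^{1/8}n$ in absolute value with probability at most $2\exp(-\Omega(\gamma^{-1/4}n))$. A union bound over the $6^n$ tuples and (2) show that the change in operator norm is at most $\gamma^{1/8}n$ with probability at least $5/6$.

Next delete every kept multi-qubit term that shares two qubits with another kept term, or contains a qubit of weighted degree greater than $2$. Given that a term is kept, each event has probability $O(\sqrt\gamma)$. This follows from the codegree bound for the first event and from Chebyshev's inequality for the second. By Markov's inequality, the deleted terms have total norm $O(\sqrt\gamma\,n)$ with probability at least $5/6$. The remaining terms form $H_0$. $\square$

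**Proposition 3.4.** *Fix $k\ge2$, $\beta\ge1$ and $\varepsilon>0$. There is $\gamma>0$ such that the following holds for large $n$. Let $(H,a,b)$ be a local Hamiltonian instance with $H=H_1+H_2$, where $H_1$ is $k$-local and $\gamma$-spread, and the terms of $H_2$ have total norm at most $1$. Let $L\ge\max\{0,\beta a+\Psi_{H_1}(\beta)\}$ be given.*

*In randomized polynomial time, one can construct a local Hamiltonian instance on at most $L/\ln2+\varepsilon n$ qubits. No-instances always map to no-instances, and yes-instances map to yes-instances with probability at least $2/3$.*

*Proof.* We may assume $L\le n\ln2$ and $|a|,|b|\le2n$. Choose a large block size $m$, then a small $\xi\le1/(2\beta)$, and then a small $\gamma\le\xi^{16k}$. By adding fewer than $m$ idle qubits, which changes $L$ by a constant, we may assume that $m$ divides $n$.

Construct $H_0$ from $H_1$ by Lemma 3.3, and apply Theorem 3.1 to $H_0/2$ at inverse temperature $2\beta$. If the sparsification succeeds, (4) gives
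$$V^\dagger\mathcal LV\preceq\beta H+\big(\Psi_{H_1}(\beta)+O(\xi n+\beta\gamma^{1/8}n+\beta)\big)I.\tag{5}$$
For the rest of the proof, constants may depend on all fixed parameters and on the locality of $H_2$. By Theorem 3.1(3), each $\tilde y_v$ depends on $O(1)$ labels, and each label influences $O(1)$ of the $\tilde y_v$.

*Step 1: a basis of words.* Divide the sites into blocks of size $m$. For each block $j$, choose an eigenbasis $e_{j,1}(F),\dots,e_{j,2^m}(F)$ of $\bigotimes_{v\in j}\tilde y_v(F)$, by a rule that depends only on this matrix. Order it by decreasing eigenvalue, so that the $i$-th eigenvalue is at most $1/i$.

The vectors $|F\rangle\otimes\bigotimes_je_{j,i_j}(F)$ form an orthonormal basis of the space of sites. We index them by words whose $j$-th *letter* is $(F_j,i_j)$, where $F_j$ lists the labels in block $j$. The alphabet is finite and does not depend on $n$.

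We have $\sum_{i\le2^m}1/i\le m+1$. By Kraft's inequality, there is a prefix code in which the letter $(F_j,i)$ has length at most $\log_2(i/\nu(F_j))+\log_2(m+1)+1$. Let $\ell$ be the diagonal operator giving the total code length of a word. Then
$$\ell\preceq\frac{\mathcal L}{\ln2}+\frac nm\big(\log_2(m+1)+1\big)I.\tag{6}$$

The change to this basis is a product of commuting controlled unitaries, one for each block. Each acts on $O(1)$ sites, and each site is involved in $O(1)$ of them. Consequently, an operator on $O(1)$ sites acts on $O(1)$ letters, and it changes the code length by $O(1)$.

*Step 2: a Hamiltonian on the sites.* Put $V_K=\bigotimes_{v\in K}V_v$ and $J_v=V_vV_v^\dagger$. Summing over all terms of $H$, define
$$\hat H=\sum_KV_KH_KV_K^\dagger,\qquad\mathcal D=\sum_v(I-J_v),\qquad\tilde H=\hat H+4n\mathcal D.$$
The operators $\hat H$ and $\mathcal D$ commute. The kernel of $\mathcal D$ is $\operatorname{im}V$, and $\hat HV=VH$. Since $\|\hat H\|\le2n$, it follows that $E_0(\tilde H)=E_0(H)$.

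*Step 3: ground states use short words.* Suppose that $E_0(H)\le a$ and that (5) holds. Put $\zeta=\varepsilon/(10\beta)$. By (5), (6) and the choice of parameters, every unit vector $\phi\in\mathcal E_{\le a+\zeta n}$ satisfies
$$\langle V\phi,\ell V\phi\rangle\le L/\ln2+\varepsilon n/3.$$
Let $Q$ project onto the words of length at most $L/\ln2+\varepsilon n/2$. By Markov's inequality, $\|QV\phi\|=\Omega(1)$.

Apply Lemma 2.2 to $H$ with $B=V^\dagger Q$ and $t=\lceil n^{3/4}\rceil$. For a ground state $\psi$, it gives $w$ with $\|w\|=O(1)$ and
$$\|V\psi-r(\hat H)VV^\dagger Qw\|\le e^{-\Omega(t)}.$$

Let $\mathsf T_t$ be the Chebyshev polynomial of degree $t$, and put
$$s(u)=\mathsf T_t\Big(\frac{n+1-2u}{n-1}\Big)\Big/\mathsf T_t\Big(\frac{n+1}{n-1}\Big).$$
Then $s(0)=1$ and $|s|\le2e^{-2t/\sqrt n}$ on $[1,n]$. Hence $\|s(\mathcal D)-VV^\dagger\|\le2e^{-2n^{1/4}}$.

It follows that $V\psi$ is within $e^{-\Omega(n^{1/4})}$ of $r(\hat H)s(\mathcal D)Qw$. By Step 1, this vector uses only words of length at most
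$$L/\ln2+\varepsilon n/2+O(t)\le N:=\lfloor L/\ln2+3\varepsilon n/4\rfloor .$$
Let $\tilde H_N$ be the compression of $\tilde H$ to the words of length at most $N$. We conclude that $E_0(\tilde H_N)\le a+e^{-\Omega(n^{1/4})}$. In a no-instance, every state on these words has energy at least $b$, whatever the outcome of the sparsification.

*Step 4: a verifier with little workspace.* The witness has $N$ qubits. The verifier rejects unless it holds $n/m$ codewords followed by zeros. It then chooses uniformly one of the $M$ terms $X$ of $\tilde H$, where zero terms are added to make $M$ a power of two. It moves the $O(1)$ letters on which $X$ acts into the workspace, from last to first.

To move the $j$-th letter, it proceeds as follows.

1. Scan the string to compute this letter and the position where its codeword starts.
2. Controlled on these values, erase the codeword and rotate the suffix left by its length.
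3. Uncompute the position from the unchanged first $j-1$ codewords.

The scans use logarithmic space, so they can be done reversibly in polynomial time with $O(\log^2n)$ clean ancillas [6]. Afterwards the witness register holds an injective encoding of the remaining letters and nothing else. The workspace therefore carries the correct reduced state of the extracted letters.

Finally, the verifier performs the measurement with rejection operator $\frac12(I+X/(4n))$. On validly encoded witnesses, its overall rejection operator is $\frac12I+\tilde H_N/(8nM)$. By Step 3, completeness and soundness differ by $1/\mathrm{poly}(n)$. Lemma 2.3 completes the proof. $\square$

*Proof of Theorem 1.3.* Choose $\kappa<1/2$ with $h(\kappa)\le\varepsilon/4$, and put $\beta=2\kappa^{-k}$. Take $\gamma$ from Proposition 3.4 with $\varepsilon/2$ in place of $\varepsilon$, and choose $p'$ with $2(p')^k\le\gamma$.

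Consider nonnegative weights $w_K$ on the clauses of size at most $k$, subject to
$$D_v\preceq I/2\quad\text{for all }v,\qquad\sum_{K\ni u,v}w_K\le\gamma\quad\text{for all }u\ne v.$$
Maximizing their total $W$ is a semidefinite program whose feasible region is bounded and contains a ball of inverse-polynomial radius. By (1), its value is at least $n/\lambda$. So in polynomial time we find feasible weights with $W\ge n/\lambda-1$.

Let $H_1=\sum_Kw_K\Pi_K$, and let $H_2$ be the average of the projectors of all clauses in the formula. Then $E_0(H_1+H_2)$ is $0$ in a yes-instance and at least $1/\mathrm{poly}(n)$ in a no-instance. By Lemma 2.1(2),
$$\Psi_{H_1}(\beta)\le L:=(1-2/\lambda)n\ln2+h(\kappa)n+2.$$
Apply Proposition 3.4 with $a=0$. The running times follow by solving the resulting instance with the general algorithms from Section 1. $\square$

*Proof of Proposition 1.4.* Add a set $A$ of $a=n-N$ new qubits, so that $2n/\lambda\le a<n$. For each $u\in A$, add the Boolean clauses $x_u\lor l$. Here $l$ ranges over all literals of the other variables, except the positive literals of $A$.

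There are $m=a(2n-a-1)=\Theta(n^2)$ new clauses. A positive literal of $A$ occurs in $m/a\le\lambda m/(2n)$ of them. Every other literal occurs in at most $a\le m/a$ of them, and any two literals occur together at most once. For large $N$, the new clauses therefore form a $(\lambda,p)_k$-structure.

Setting all of $A$ to true satisfies every new clause, so the ground energy of $\sum_K\Pi_K$ is unchanged. The last assertion follows from $(1-2/\lambda-\varepsilon)n\le(1-\varepsilon)N+1$. $\square$

## 4 Proof of Theorem 3.1

Write $f=f_H$ and $\gamma=\xi^{8k}=q^k$. For $u\in S$, let $x_u$ be the shadow recorded in the fingerprint.

**Algorithm 1** (Prediction from a fingerprint).

*Input:* $H$, $\beta$, $\xi$ and $F$. *Output:* $y_0,\dots,y_T$.

1. Put $\eta=\xi^3$. For all $v$, set $\Theta_{0,v}=0$ and $y_{0,v}=I/2$.
2. For $i=0,\dots,T-1$ and each qubit $v$, do the following.
   - For each term $K\ni v$ with $K\setminus v\subseteq S_{i+1}$, compute
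   $$g_{i,K,v}=\int_0^1\operatorname{tr}_{K\setminus v}\Big(H_K\bigotimes_{u\in K\setminus v}\big((1-t)y_{i,u}+tx_u\big)\Big)\,dt.$$
   - Let $\hat g_{i,v}$ be the sum of $q^{1-|K|}g_{i,K,v}$ over these terms.
   - Set $\Theta_{i+1,v}=(1-\eta)\Theta_{i,v}+\eta\beta\,\hat g_{i,v}$.
   - Set $y_{i+1,v}=e^{-\Theta_{i+1,v}}/\operatorname{tr}e^{-\Theta_{i+1,v}}$.

The integrands are polynomials in $t$, so the algorithm runs in polynomial time. Part (3) of the theorem follows by induction on $i$.

For the analysis, imagine measuring *all* qubits of $\rho$, independently of the choice of $S_1,\dots,S_T$, and let $x$ be the full tuple of shadows. This does not change the distribution of $F$, and
$$\mathbb E[x_v\mid F]=\rho_v^F\qquad\text{for }v\notin S.\tag{7}$$
The matrices $g_{i,K,v}$ are now defined for every term $K\ni v$, and they satisfy $\|g_{i,K,v}\|\le3^{k-1}\|H_K\|$.

Put $g_{i,v}=\sum_{K\ni v}g_{i,K,v}$, and write $\langle x,g\rangle=\sum_v\operatorname{tr}(x_vg_v)$. Integrating the gradient of $f$ along the segment from $y_i$ to $x$ gives
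$$\langle x-y_i,g_i\rangle=f(x)-f(y_i).\tag{8}$$

The next lemma is the only step of this proof that uses the codegree bound.

**Lemma 4.1.** *Conditionally on $x,S_1,\dots,S_i$, we have $\mathbb E\hat g_{i,v}=g_{i,v}$ and $\mathbb E\|\hat g_{i,v}\|^2=O(1)$. Consequently, $\mathbb E\|\Theta_{i,v}\|^2=O(\beta^2)$ for all $i\le T$.*

*Proof.* The conditioning fixes $y_i$ and every $g_{i,K,v}$, while $S_{i+1}$ remains random. The coefficient of $g_{i,K,v}$ in $\hat g_{i,v}$ is $q^{1-|K|}\mathbf 1[K\setminus v\subseteq S_{i+1}]$, which has mean $1$.

The coefficients of $K$ and $K'$ are independent unless the two terms share a qubit other than $v$. Their covariance always lies in $[0,q^{1-k}]$. In the Frobenius norm, therefore,
$$\mathbb E\|\hat g_{i,v}-g_{i,v}\|_{\mathrm F}^2\le O(q^{1-k})\sum_{K\ni v}\|H_K\|\sum_{u\in K\setminus v}\ \sum_{K'\ni u,v}\|H_{K'}\|=O(q^{1-k}\gamma)=O(1).$$
Also $\|g_{i,v}\|\le3^{k-1}$, which proves the first assertion.

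Finally, $\Theta_{i,v}/\beta$ is a combination of the earlier $\hat g_{j,v}$ with fixed nonnegative coefficients of sum at most $1$. Minkowski's inequality gives the second assertion. $\square$

We track the cross-entropy between the shadows and the prediction,
$$\chi_i=-\sum_v\operatorname{tr}(x_v\ln y_{i,v})=\langle x,\Theta_i\rangle+\sum_v\ln\operatorname{tr}e^{-\Theta_{i,v}}.$$
The two expressions agree because shadows have trace $1$. The shadows are not positive semidefinite, but the argument below does not need them to be.

**Lemma 4.2.** *Put $u_i=\beta\operatorname{tr}(\rho H)+\mathbb E[\operatorname{ent}(y_i)-\beta f(y_i)]$. Then*
$$\mathbb E\chi_{i+1}\le(1-\eta)\,\mathbb E\chi_i+\eta\big(u_i+O(\xi n)\big).$$

*Proof.* The function $\Theta\mapsto\ln\operatorname{tr}e^{-\Theta}$ has gradient $-e^{-\Theta}/\operatorname{tr}e^{-\Theta}$. Its second derivative in a direction $A$ is at most $\|A\|^2$. To see this, write $\Theta$ as $aI$ plus a traceless part with Pauli coefficient vector $\vartheta\in\mathbb R^3$. The function then equals $-a+\ln(2\cosh|\vartheta|)$, and its Hessian in $\vartheta$ is at most the identity.

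Taylor's formula now gives
$$\chi_{i+1}\le\chi_i+\eta\,\langle x-y_i,\ \beta\hat g_i-\Theta_i\rangle+\frac{\eta^2}2\sum_v\|\beta\hat g_{i,v}-\Theta_{i,v}\|^2.$$
We evaluate the three contributions.

- By the definition of $y_i$, we have $\langle x-y_i,\Theta_i\rangle=\chi_i-\operatorname{ent}(y_i)$.
- By Lemma 4.1, (8) and (2), we have $\mathbb E\langle x-y_i,\hat g_i\rangle=\operatorname{tr}(\rho H)-\mathbb Ef(y_i)$.
- By Lemma 4.1, the last term has expectation $O(\eta^2\beta^2n)=O(\eta\xi n)$.

Substituting these proves the lemma. $\square$

It remains to pass from the shadows to the unmeasured qubits.

**Lemma 4.3.** *For all $i\le T$, we have $|\mathbb E\chi_i-\Lambda_i(\rho)|=O(\xi n)$.*

*Proof.* The prediction $y_i$ is a function of $F$. By (7), the qubits outside $S$ contribute exactly $\Lambda_i(\rho)$ to $\mathbb E\chi_i$.

Each qubit of $S$ contributes at most $3(2\|\Theta_{i,v}\|+\ln2)$ in absolute value. A given qubit lies in $S$ with probability at most $Tq\le2\xi^4$. By the Cauchy–Schwarz inequality and Lemma 4.1, these contributions total $O(\beta\xi^2n)=O(\xi n)$ in expectation. $\square$

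*Proof of Theorem 3.1.* Put $\omega_i=\eta(1-\eta)^{T-1-i}$. Then $\sum_{i<T}\omega_i=1-(1-\eta)^T$ and $(1-\eta)^T\le e^{-1/\xi}$. Since $\chi_0=n\ln2$, iterating Lemma 4.2 and applying Lemma 4.3 gives
$$\Lambda_T(\rho)\le\sum_{i<T}\omega_iu_i+O(\xi n).\tag{9}$$

Each $u_i$ is at most $\beta\operatorname{tr}(\rho H)+\Psi_H(\beta)$, a number of absolute value at most $3n/\xi$. Replacing $\sum_i\omega_i$ by $1$ therefore costs at most $3ne^{-1/\xi}/\xi=O(\xi n)$. This proves part (1).

Under the assumptions of part (2), we have $f(y_i)\ge0$ and
$$u_i\le2n-\beta\,\mathbb Ef(y_i)\le2n.$$
Lemma 4.2 gives $\mathbb E\chi_i=O(n)$ for all $i$ by induction, so $\Lambda_i(\rho)=O(n)$ for all $i$ by Lemma 4.3. Since $\Lambda_T(\rho)\ge0$, inequality (9) also gives $\beta\sum_i\omega_i\,\mathbb Ef(y_i)=O(n)$. As $\sum_i\omega_i\ge1/2$, some $i<T$ has $\mathbb Ef(y_i)=O(n/\beta)$. This proves part (2). $\square$

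## 5 Conclusion and Future Directions

The spread condition of [16] controls quantum formulas as well as Boolean ones. It confines the satisfying space, up to exponentially small error, to few product subspaces, and it allows a $2/\lambda-\varepsilon$ fraction of the qubits to be removed. We close with three questions that our proofs leave open.

**Exact containment.** Boolean containers cover the solutions exactly, whereas Theorem 1.2 has an error of $e^{-cn}$. Can this error be removed? A purely algebraic proof might also work over other fields.

**Staying within quantum SAT.** The Hamiltonian produced by Theorem 1.3 need not be frustration-free, even when the input is satisfiable. A reduction with perfect completeness would make Theorem 1.3 and Proposition 1.4 inverse to each other.

**The dependence on the degree.** We did not optimize the exponent $1/(81k)$ in Theorem 1.6. For 2-local Hamiltonians of degree $d$, with random fields of constant strength, can the running time be reduced to $2^{n\,\mathrm{polylog}(d)/d}$?
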